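\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{datamodel}{Data Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\softO}{\tilde{O}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{The Optimal Sketch Size for Community Detection With Adaptive Node Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how many nodes of a sparse graph must be sampled to detect its communities, or to classify a given node, when each sample may depend on everything seen so far. For the stochastic block model with $N$ nodes, two equal clusters, mean degree $d$ and edge correlation $\lambda$, the full graph is informative when $d\lambda^2>1$. We show that sketching has a different threshold, $d\lambda^4=1$. Above it, the optimal number of samples is $N^{\kappa+o(1)}$ with $\kappa=\log d/(2\log(d\lambda^2))<1$, and it is attained in sublinear time. At or below it, $N^{1-o(1)}$ samples are necessary. The lower bounds hold for every adaptive sampler with unlimited computation. The exponent is also found for partially observed graphs. At logarithmic degree it equals $1/2$, and every node is classified correctly down to the exact recovery threshold. The main tool is a moment inequality for polynomials in adaptively chosen observations.
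\end{abstract}

\section{Introduction}

Community detection on a large network is expensive, and reading the network may be the largest expense. Sketching addresses this in three steps: sample some nodes, extract the cluster structure from the sample, and retrieve the cluster of any other node by comparing it with the sketch. Rahmani, Beckus, Karimian and Atia \cite{rahmani} analyzed this framework for the partially observed Stochastic Block Model (SBM). They showed that a sampler which looks at the graph can need far fewer nodes than uniform sampling. This raises the question of how small the sketch can be under the best possible sampler.

The question is most pressing for sparse graphs with equal clusters. The degree-based sampler of \cite{rahmani} then has nothing to exploit. At bounded degree, a uniform sample of $o(N)$ nodes induces a subgraph in which almost every node is isolated. A sampler can instead follow edges, as a crawler does. It then sees a forest that looks the same with or without communities, until distant branches begin to meet. We determine when these meetings become informative.

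\subsection{Contributions}
Consider two equal clusters with edge probabilities $p=d(1+\lambda)/N$ inside and $q=d(1-\lambda)/N$ across. Sampling a node reveals its neighbors. Put
\[
\kappa=\begin{cases}\dfrac{\log d}{2\log(d\lambda^2)},& d\lambda^4>1,\\[2mm] 1,& d\lambda^4\le 1.\end{cases}
\]
When $d\lambda^4>1$, we construct a sketch of $N^{\kappa+\epsilon}$ nodes that detects the communities. With as many further samples, it assigns any given node a label, and these labels are correlated with the planted partition (Theorem~\ref{thm:upper}).

Our main result is the converse (Theorem~\ref{thm:lower}). With $N^{\kappa-\epsilon}$ samples, no algorithm can distinguish the graph from an Erd\H{o}s--R\'enyi graph, or beat a coin toss at deciding whether two given nodes share a cluster. Thus, throughout the region $d\lambda^4\le1<d\lambda^2$, the communities can be found in polynomial time but are invisible in every sketch of size $N^{1-\epsilon}$. For example, with $\lambda=1/2$ the full graph is informative for $d>4$, polynomially smaller sketches exist only for $d>16$, and $\kappa=3/4$ at $d=64$.

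Both results are proved in a model that includes partial observations. At logarithmic degree, we show that the exponent is $1/2$ and that exact recovery is possible at this cost (Theorems~\ref{thm:exact} and~\ref{thm:lower}). Table~\ref{tab:results} summarizes the SBM case.

\begin{table}
\centering
\caption{\bf Optimal number of sampled nodes for the sketch and one retrieval. In the last row $p=a\log N/N$ and $q=b\log N/N$.}
\label{tab:results}
\begin{tabular}{|c|c|c|}
\hline
Regime & Recovery & Samples\\\hline
$d\lambda^4\le 1<d\lambda^2$ & weak & $N^{1-o(1)}$\\\hline
$d\lambda^4>1$ & weak & $N^{\log d/(2\log(d\lambda^2))+o(1)}$\\\hline
$(\sqrt a-\sqrt b)^2>2$ & exact & $N^{1/2+o(1)}$\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Paper organization:}
Section~\ref{sec:background} reviews earlier work and defines the model. Section~\ref{sec:approach} gives the algorithm, and Section~\ref{sec:limits} shows that no sampler improves on its exponent. Running time is treated in Section~\ref{sec:complexity} and open questions in Section~\ref{sec:conclusion}. The proofs are in the appendices.

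\section{Background and Related Work}\label{sec:background}

\subsection{Sampling}
For two equal clusters and observation probability $\rho$, the guarantees of \cite{rahmani} require at least order $1/\rho$ sampled nodes. This is linear in $N$ when each node has boundedly many observations on average. Mixon and Xie \cite{mixon} studied uniform sketches at logarithmic degree. Abdalla and Bandeira \cite{abdalla} showed that any fraction of the nodes above $2/(\sqrt a-\sqrt b)^2$ then suffices for exact recovery. In these works retrieval uses only the edges of the node being classified. We allow retrieval to sample further nodes, and we count them.

Crawling heuristics for communities are evaluated in \cite{maiya}. Other forms of budgeted observation are studied in \cite{yun,basu}. Rohe \cite{rohe} found a threshold for the variance of averages over a referral tree, and a related variance bound appears in our converse.

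\subsection{Community Detection Algorithms}
With the whole graph available, weak recovery is possible exactly when $d\lambda^2>1$ \cite{mns15,mns18,massoulie}, as predicted in \cite{decelle}. The exact recovery threshold is $(\sqrt a-\sqrt b)^2=2$ \cite{abh,mnsexact}. Our algorithm combines known ideas: the martingale of Kesten and Stigum \cite{ks}, the self-avoiding paths of \cite{massoulie}, collisions between searches as in \cite{gr}, and edge splitting followed by voting as in \cite{abh}.

\subsection{Performance and Limitations of Existing Algorithms}
The closest results come from property testing, where the barrier $\sqrt N$ goes back to Goldreich and Ron \cite{gr}. Sublinear testers and clustering oracles are known for clusters that are expanders separated by sufficiently sparse cuts \cite{cps,ckkmp,gklms}. Chiplunkar, Kapralov, Khanna, Mousavifar and Peres \cite{ckkmp} proved that $N^{1/2+\Omega(\varepsilon)}$ adaptive queries are needed to detect parities with noise rate $\varepsilon$ on a random regular graph. That problem is the regular-graph analogue of the partially observed model below. These results identify neither the exponent nor the noise level at which it reaches one.

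For a fixed set of observed pairs, sharp tools are available from information percolation \cite{abb,pw}. They do not directly cover a sampler that steers toward regions where the observations happen to agree. Controlling such samplers is the main difficulty here.

\subsection{Data Model}
We use the labeled form of the SBM \cite{hlm}.

\begin{datamodel}\label{model}
Fix a finite set $\Theta\subset(-1,1)\setminus\{0\}$ of marks and known weights $\nu(\theta)>0$. Let $N$ be even, and let $\sigma\in\{\pm1\}^N$ be uniform subject to $\sum_u\sigma_u=0$. Given $\sigma$, each pair $\{u,v\}$ independently carries mark $\theta$ with probability
\[
\nu(\theta)(1+\theta\sigma_u\sigma_v)/N,
\]
and is blank otherwise. In the null model this probability is $\nu(\theta)/N$. In the logarithmic regime, $\nu$ is replaced by $\nu\log N$.
\end{datamodel}

The SBM has one mark $\lambda$, of weight $d$. The model of \cite{rahmani} with two equal clusters, constants $0<q<p<1$ and $\rho=d/N$ has two marks. An observed edge has mark $\frac{p-q}{p+q}$ and weight $d\frac{p+q}{2}$. An observed non-edge has mark $-\frac{p-q}{2-p-q}$ and weight $d\frac{2-p-q}{2}$. Define the strictly decreasing function
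\[
\psi(x)=\sum_{\theta}\nu(\theta)|\theta|^x .
\]
If $\psi(4)>1$, let $\alpha>4$ solve $\psi(\alpha)=1$. Otherwise let $\alpha=4$. The general exponent is
\begin{equation}\label{eq:kappa}
\kappa=\frac{\alpha}{2\alpha-4},
\end{equation}
which agrees with the formula above for the SBM.

\emph{Sampling} a node reveals all marked pairs containing it, with their marks. Any node may be sampled at any time. A \emph{sketching scheme of size $N'$} first samples at most $N'$ nodes. Given a node $u$, it then samples at most $N'$ more and outputs $\hat\sigma_u\in\{\pm1\}$. Different retrievals share the sketch and a random string, and nothing else.

The scheme achieves \emph{weak recovery} if $|\langle\hat\sigma,\sigma\rangle|\ge cN$ with high probability (whp) for a constant $c>0$, and \emph{exact recovery} if $\hat\sigma=\pm\sigma$ whp. \emph{Detection} means telling Data Model~\ref{model} from the null model with vanishing error.

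\subsection{Notation}
Limits are taken as $N\to\infty$, and whp means with probability tending to one. The constants $C,c>0$ may depend on the fixed parameters and may change between lines. The notation $\softO$ hides a fixed power of $\log N$. We write $[N]=\{1,\dots,N\}$, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or operator norm.

\section{Structure of the Proposed Approach}\label{sec:approach}

Assume $\psi(4)>1$. Algorithm~\ref{alg:main} follows the three steps of \cite{rahmani}. Proofs for this section are in Appendix~\ref{app:upper}.

\subsection{Node Sampling}
Each marked pair is independently assigned to a second layer with a small probability $\delta$, and to a first layer otherwise. Define $\alpha_1$ and a threshold $t$ by
\[
(1-\delta)\psi(\alpha_1)=1,\qquad t^{\alpha_1-2}=N^{-1/2-\delta}.
\]
As $\delta\to0$, the exponent of $N$ in $t^{-\alpha_1}$ tends to $\kappa<1$. We take $\delta<1/2$ so small that $\alpha_1>4$ and $t^{-\alpha_1}\le N^{1-\delta}$.

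The \emph{value} $w(P)$ of a path is the product of its marks. The search from $u$ extends every self-avoiding first-layer path from $u$ until $|w(P)|\le t$ for the first time, and samples every node it reaches. A path stopped in this way is \emph{complete}. With $g(w)=\sgn(w)|w|^{\alpha_1-1}$, put
\[
f_u(x)=\sum_{\text{complete }P:\,u\to x}g(w(P)),\qquad M_u=\langle f_u,\sigma\rangle .
\]

\begin{lemma}[Sampled weights]\label{lem:search}
Under Data Model~\ref{model} and under the null model, the expected number of paths in a search is at most $Ct^{-\alpha_1}\log N$, and
\[
\E\|f_u\|_1\le C/t,\qquad \E\|f_u\|^2\le Ct^{\alpha_1-2}.
\]
Under Data Model~\ref{model}, conditionally on $\sigma$, the variables $\sigma_uM_u$ at any fixed number of distinct nodes converge in law to independent copies of a variable $W$ with $\E W=1$ and $\E W^2<\infty$.
\end{lemma}

\subsection{Subgraph Clustering}
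The number $M_u$ is informative about $\sigma_u$ but is not observed. The second layer lets us estimate products of two such numbers. Let $\theta^{(2)}_{xy}$ be the second-layer mark of $\{x,y\}$, or zero if there is none, and let $\bar\theta=\sum_\theta\nu(\theta)\theta$. Define
\[
S(u,v)=\frac{N}{\delta\psi(2)}\sum_{x,y}f_u(x)f_v(y)\Big(\theta^{(2)}_{xy}-\frac{\delta\bar\theta}{N}\Big).
\]
Call $u$ \emph{regular} if its number of paths, $\|f_u\|_1$ and $\|f_u\|^2$ are at most $\log^2N$ times the bounds of Lemma~\ref{lem:search}.

\begin{lemma}[Scores]\label{lem:score}
Condition on $\sigma$ and on a first layer of maximum degree at most $\log N$. For large $N$ and regular $u,v$, possibly equal,
\[
\E\big(S(u,v)-M_uM_v\big)^2\le N^{-\delta}.
\]
Under the null model, $\E S(u,v)^2\le N^{-\delta}$.
\end{lemma}

\subsection{Full Data Clustering}
A seed $o$ with a large score $S(o,o)$ serves as a common reference for all nodes.

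\begin{algorithm}
\caption{Sketching by weighted search}\label{alg:main}
{\footnotesize
\textbf{Input:} Sampling access to the graph, and constants $\delta$, $R_0$. A search from $u$ that exceeds $t^{-\alpha_1}\log^4N$ paths is abandoned, with $f_u=0$.

\smallbreak
\textbf{1. Node Sampling:} Run the search from each of the seeds $1,\dots,\lceil\log N\rceil$.

\smallbreak
\textbf{2. Subgraph Clustering:} Let $o$ be the seed maximizing $S(o,o)$. Report communities if $S(o,o)>1/4$. Otherwise report none, and label every node $+1$.

\smallbreak
\textbf{3. Full Data Clustering:} Given $u$, run the search from $u$, draw $\zeta_u$ uniformly from $[-R_0,R_0]$, and output
\[
\hat\sigma_u=\sgn\big(S(u,o)/\sqrt{S(o,o)}-\zeta_u\big).
\]}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose the graph follows Data Model~\ref{model} with $\psi(4)>1$, and let $\epsilon>0$. For suitable $\delta$ and $R_0$, Algorithm~\ref{alg:main} is a sketching scheme of size at most $N^{\kappa+\epsilon}$ that achieves detection and weak recovery.
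\end{theorem}

At logarithmic degree, two rounds of voting remove all errors.

\begin{theorem}\label{thm:exact}
In the logarithmic regime, suppose that
\[
I:=\sum_\theta\nu(\theta)\big(1-\sqrt{1-\theta^2}\big)>1 .
\]
For every $\epsilon>0$, a sketching scheme of size $N^{1/2+\epsilon}$ achieves exact recovery.
\end{theorem}

For the SBM, $I=(\sqrt a-\sqrt b)^2/2$, so this is the threshold for the full graph.

\begin{remark}
The following heuristic explains the fourth power. Two searches of depth $\ell$ in the SBM meet about $d^{2\ell}/N$ times. Each meeting closes a path of correlation about $\lambda^{2\ell}$. The signal-to-noise ratio is therefore $(d^\ell/N)(d\lambda^4)^\ell$. It can exceed one with $d^\ell<N$ only if $d\lambda^4>1$.
\end{remark}

\section{Limits of Adaptive Sampling Methods}\label{sec:limits}

Fix any algorithm that samples at most $Q\le N^{1-\epsilon}$ nodes and is given two distinct target nodes. Put $T=\lceil Q\log^2N\rceil$. Lemmas~\ref{lem:reduction}--\ref{lem:expansion} hold in the logarithmic regime as well. Proofs for this section are in Appendix~\ref{app:lower}.

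\subsection{A Forest With Random Addresses}
Take an infinite sequence of independent Galton--Watson trees in which each vertex has a Poisson$(\nu(\theta))$ number of children of each mark $\theta$. Roots have mark zero. Vertices are \emph{read} one at a time, at most once each, and never before their parents. We identify a vertex with the time $s\in[T]$ at which it is read, and write $\theta_s$ for its mark.

Let $U_s\in[0,1]$ and $\xi_s\in\{\pm1\}$ be independent and uniform. Call $s$ \emph{open} if $U_s<|\theta_s|$, and \emph{closed} otherwise. The \emph{spin} $\tau_s$ is $\sgn(\theta_s)$ times the spin of the parent if $s$ is open, and is $\xi_s$ if $s$ is closed. Reading $s$ returns an \emph{address} $v_s\in[N]$, equal to $v$ with probability $(1+\tau_s\sigma_v)/N$. Under the null law $\Prob_0$, addresses are independent and uniform. This resembles Paninski's construction for uniformity testing \cite{paninski}, with correlated signs and adaptive selection.

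A simulator runs the algorithm as follows.
\begin{itemize}
\item When the algorithm names a node that has not yet appeared, the simulator reads new roots until it finds a new address, and uses that node. The two targets are produced first, in this way.
\item When the algorithm samples a new node $u$, the simulator reads the children of the first vertex that had address $u$. It reports their addresses and marks, omitting $u$ and the nodes sampled earlier.
\end{itemize}
The run is cut off, or padded with new roots, to make exactly $T$ reads.

Let $D=\lceil\log^2N\rceil$. The \emph{key} $y_s$ lists the times and marks of $s$ and of its nearest ancestors, up to $D$ vertices in all. Put $\tau(y_s)=\tau_s$ if one of these vertices is closed, and $\tau(y_s)=0$ otherwise. Then $\tau(y)$ is a fixed function of the key $y$ and of $(U,\xi)$. The keys lie in a fixed set $\calY$ with $\log|\calY|=O(\log^3N)$. For $j\in\{0,1\}$ define
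\begin{equation}\label{eq:L}
L_j=\E_{\sigma,U,\xi}\Big[(\xi_1\xi_2)^j\prod_{s\le T}\big(1+\tau(y_s)\sigma_{v_s}\big)\Big],
\end{equation}
where the keys and addresses are held fixed.

\begin{lemma}[Reduction]\label{lem:reduction}
The total variation distance between the algorithm's observations under Data Model~\ref{model} and under the null model is at most $\E_0|L_0-1|+o(1)$. Any guess for the product of the two target labels has correlation at most $\E_0|L_1|+o(1)$ with that product.
\end{lemma}

\subsection{The Price of Adaptivity}
If the keys were fixed in advance, the terms in the expansion of \eqref{eq:L} would be orthogonal. Adaptivity destroys this. The next lemma restores it at a cost of $C\sqrt k$ per degree, for all degrees at once.

\begin{lemma}[Adaptive moment inequality]\label{lem:adaptive}
Let $(\calF_s)$ be a filtration. For $s\le T\le N$, let $y_s\in\calY$ be $\calF_{s-1}$-measurable, and let $v_s$ be $\calF_s$-measurable, uniform on $[N]$ and independent of $\calF_{s-1}$. Put $x_s=(y_s,v_s)$. Let $\mu_s$ be the unit mass at $x_s$ plus the uniform probability measure on $\{y_s\}\times[N]$.

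Let $m\le N$, and let $F:(\calY\times[N])^m\to[-1,1]$ have average zero in each address coordinate. For $\omega\in[N^{-2N},1]$ put
\begin{align*}
Z_n(F)&=\sum_{s_1<\dots<s_m\le n}F(x_{s_1},\dots,x_{s_m}),\\
B_n(F)&=\sum_{s_1<\dots<s_m\le n}\int(F^2+\omega)\,d\mu_{s_1}\cdots d\mu_{s_m}.
\end{align*}
For large $N$ and $k\ge\log(|\calY|N^2)$, with $0/0=0$,
\[
\Big\|\max_{n\le T}\frac{|Z_n(F)|}{\sqrt{B_n(F)}}\Big\|_{L^k}\le(130\sqrt k)^m .
\]
\end{lemma}

\subsection{Counting Cycles}
Let $K(s,s')$ be the product of the squared marks along the forest path from $s$ to $s'$, where an edge carries the mark of its lower vertex. Thus $K(s,s)=1$, and $K=0$ between different trees. A \emph{chain} of length $m$ is a sequence $(s_1,s_1',\dots,s_m,s_m')$ of distinct times with $v_{s_i}=v_{s_i'}$ for every $i$. Its weight is
\[
\mathrm{wt}=\prod_{i<m}K(s_i',s_{i+1}).
\]
With $\Lambda=\log^7N$, define
\begin{align*}
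\Gamma(s,s')&=K(s,s')+\sum_{\text{chains}}\Lambda^mK(s,s_1)\,\mathrm{wt}\,K(s_m',s'),\\
\calC&=\sum_{\text{cycles}}\Lambda^m\,\mathrm{wt}\,K(s_m',s_1).
\end{align*}
Both sums run over all $m\ge1$. A cycle is a chain taken up to reversal and rotation of its pairs.

\begin{lemma}[Cycle expansion]\label{lem:expansion}
Suppose that the four quantities
\begin{equation}\label{eq:four}
\calC,\quad \Gamma(1,2),\quad \frac{\Lambda}{N}\one^{\top}\Gamma\one,\quad \frac{\Lambda}{N}(\Gamma\one)_1(\Gamma\one)_2
\end{equation}
tend to zero in $\Prob_0$-probability. Then $\E_0|L_0-1|\to0$ and $\E_0|L_1|\to0$.
\end{lemma}

\begin{lemma}[Cycle weights]\label{lem:cycles}
For fixed $\nu$ and $Q\le N^{\kappa-\epsilon}$, the quantities \eqref{eq:four} tend to zero in $\Prob_0$-probability.
\end{lemma}

These lemmas give the main result.

\begin{theorem}\label{thm:lower}
Suppose the graph follows Data Model~\ref{model}, let $\kappa$ be given by \eqref{eq:kappa}, and let $\epsilon>0$. Consider any randomized adaptive algorithm that samples at most $N^{\kappa-\epsilon}$ nodes.
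\begin{enumerate}
\item Its observations are within total variation $o(1)$ of its observations under the null model.
\item It decides whether two given distinct nodes share a cluster with success probability at most $1/2+o(1)$.
\end{enumerate}
Moreover, every sketching scheme of size $N^{\kappa-\epsilon}$ has $\langle\hat\sigma,\sigma\rangle/N\to0$ in probability. In the logarithmic regime, all of these statements hold with $1/2$ in place of $\kappa$.
\end{theorem}

\begin{remark}
No hardness assumption is used. Reading one entry of an adjacency list or matrix reveals no more than sampling a node, so Theorem~\ref{thm:lower} also bounds the running time in both representations.
\end{remark}

\section{Computational Complexity}\label{sec:complexity}
The maximum degree is $O(\log N)$ whp. A search therefore takes $\softO(t^{-\alpha_1})$ operations on adjacency lists. So does a score, because the centering term in $S(u,v)$ has rank one. Building the sketch and performing one retrieval thus take $\softO(N^{\kappa+\epsilon})$ operations, and by Theorem~\ref{thm:lower} this exponent is optimal. The saving concerns detection and the classification of selected nodes. To label all $N$ nodes, it is cheaper to read the whole graph.

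\section{Conclusion}\label{sec:conclusion}
We found the optimal exponent of the sketch size for two equal communities under arbitrary adaptive node sampling. It is below one exactly when $\psi(4)>1$, which for the SBM reads $d\lambda^4>1$. We have not treated more than two clusters, the factors $N^{o(1)}$, or the tradeoff in which a larger sketch buys a cheaper retrieval.

\appendices

\section{Proofs for the Weighted Search Approach}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Fix $\sigma$ and put $\nu_1=(1-\delta)\nu$. Every searched path has length at most $\ell=O(\log N)$ and $|w|\ge ct$. We use two facts.

(a) The numbers $\nu_1(\theta)|\theta|^{\alpha_1}$ form a probability distribution on $\Theta$. Hence their products sum to one over all mark sequences of a given length, and also over all complete mark sequences.

(b) Since $\sum_y\sigma_y=0$, the matrix $(1+\theta\sigma_x\sigma_y)/N$ is a Markov kernel with entries at most $2/N$. Under the null model, use the kernel $1/N$.

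A given marked self-avoiding path is present with probability $\prod_i\nu_1(\theta_i)$ times the product of its kernel entries. The first two bounds follow from (a), (b) and the inequalities
\begin{equation}\label{eq:g}
1\le Ct^{-\alpha_1}|w|^{\alpha_1},\qquad |g(w)|\le Ct^{-1}|w|^{\alpha_1}.
\end{equation}

Next let $P,P'$ be paths from $u$ that are complete for thresholds $t_1,t_2\in[t,1)$. Call the pair a \emph{fork} if the paths share an initial segment and have no other common node. We first bound the other pairs.

Fix $P$. Then $P'$ consists of an initial run along $P$, some $j\ge1$ excursions, and a final run off $P$. An excursion uses edges outside $P$ until it lands on $P$, and then runs along $P$. Runs may be empty. Weight $P'$ by $|w(P')|^{\alpha_1}$ times its probability given $P$. A run along $P$ has $O(\ell)$ choices, each of weight at most one. By (a) and (b), the runs that land on $P$ have total weight $O(\ell^2/N)$, and the final runs have total weight $O(\ell)$. The sum over $P'$ is at most $C\ell^2\sum_{j\ge1}(C\ell^3/N)^j$. Summing over $P$ with \eqref{eq:g} gives
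\begin{equation}\label{eq:nonfork}
\E\sum_{\text{non-forks}}|g(w(P))g(w(P'))|\le C\ell^5t^{-2}/N .
\end{equation}
Distinct complete paths with the same endpoint do not form a fork. The terms $P=P'$ contribute at most $t^{\alpha_1-2}$ to $\E\|f_u\|^2$. Since $t^{-\alpha_1}\le N^{1-\delta}$, the third bound follows.

Now take a Galton--Watson tree with Poisson$(\nu_1(\theta))$ children of mark $\theta$. Give the root label $+1$, and let a child of mark $\theta$ copy its parent's label with probability $(1+\theta)/2$. Let $W^{t}$ be the analogue of $M_u$ on this tree. Expanding a vertex of value $w$ and label $s$ replaces $g(w)s$ by a compound Poisson sum. Its mean is $g(w)s\sum_\theta\nu_1(\theta)g(\theta)\theta=g(w)s$. Its variance is $\chi|w|^{2\alpha_1-2}$, where $\chi=(1-\delta)\psi(2\alpha_1-2)<1$. So $W^t$ is a martingale as $t$ decreases, with mean one and variance at most $\sum_{j\ge1}\chi^j$. Let $W$ be its limit in $L^2$.

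Write $M_u^{t_1}$ for $M_u$ at threshold $t_1$. The contribution of forks to $\E M_u^{t_1}M_u^{t_2}$ becomes exactly $\E W^{t_1}W^{t_2}$ if we drop the requirement that the nodes of the fork be distinct. By (b), for given marks, a repeated node has probability $O(\ell^2/N)$. By (a) and \eqref{eq:g}, the total absolute weight of the forks is $O(\ell t^{-2})$. With \eqref{eq:nonfork} and $t^{-2}\le\sqrt N$, this gives
\[
\E M_u^{t_1}M_u^{t_2}=\E W^{t_1}W^{t_2}+o(1).
\]
Hence, for fixed $t_1$, $\E(M_u-M_u^{t_1})^2\to\E(W-W^{t_1})^2$.

The variable $M_u^{t_1}$ depends on a neighborhood of bounded depth. Such neighborhoods of finitely many distinct nodes converge to independent copies of the labeled tree, up to the signs of the roots. This is the usual Poisson approximation of the boundedly many offspring counts involved (cf.\ \cite{mns15}). Letting $t_1\to0$ proves the last claim.
\end{proof}

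\begin{proof}[Proof of Lemma~\ref{lem:score}]
Put $X_{xy}=\theta^{(2)}_{xy}-\delta\bar\theta/N$. These variables are conditionally independent over unordered pairs. If $x\ne y$ and $\{x,y\}$ is not in the first layer, then $X_{xy}$ has mean $\delta\psi(2)\sigma_x\sigma_y/N+O(N^{-2})$ and variance $O(1/N)$. Otherwise $X_{xy}$ is a constant of size $O(1/N)$. The bias of $S(u,v)$ is therefore at most
\[
C\|f_u\|_1\|f_v\|_1/N+C\|f_u\|\|f_v\|\log N=\softO(N^{-1/2}).
\]
Its variance is at most $CN\|f_u\|^2\|f_v\|^2=\softO(N^{-2\delta})$. Under the null model the same computation applies without the term $\sigma_x\sigma_y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The size is $\softO(t^{-\alpha_1})$, which is at most $N^{\kappa+\epsilon}$ for small $\delta$. The degree condition of Lemma~\ref{lem:score} holds whp. A node is irregular with probability $O(\log^{-2}N)$, so whp all seeds and all but $o(N)$ nodes are regular. Searches from regular nodes are not abandoned.

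By Lemma~\ref{lem:score} and Markov's inequality, whp the bound
\[
|S(u,i)-M_uM_i|\le N^{-\delta/4}\quad\text{for every seed } i
\]
holds when $u$ is a seed, and for all but $o(N)$ other nodes $u$. Since $\Prob(W>0.9)>0$ and the number of seeds grows, Lemma~\ref{lem:search} gives a seed with $M_i^2>1/2$ whp. Under the null model all seed scores tend to zero. This proves detection.

For all but $o(N)$ nodes we now have
\[
S(u,o)/\sqrt{S(o,o)}=(1+o(1))\sgn(M_o)M_u+o(1).
\]
Let $\phi(x)$ be $x/R_0$ clipped to $[-1,1]$, which is the mean of $\sgn(x-\zeta_u)$. Choose $R_0$ so large that $c_0=\E\phi(W)>0$. By Lemma~\ref{lem:search} for pairs of nodes, the average of $\phi(\sigma_uM_u)$ over either cluster tends to $c_0$ in probability. The $\zeta_u$ are independent, so in probability
\begin{equation}\label{eq:overlap}
\sgn(M_o)\langle\hat\sigma,\sigma\rangle/N\to c_0,\qquad \langle\hat\sigma,\one\rangle/N\to0 .
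\end{equation}
This proves weak recovery.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Assign each marked pair to layer A with probability $d_0/\log N$, to layer B with probability $1/\sqrt{\log N}$, and to layer C otherwise. Layer A follows Data Model~\ref{model} with weights $d_0\nu$. Its exponent \eqref{eq:kappa} tends to $1/2$ as $d_0\to\infty$. For a large constant $d_0$, Algorithm~\ref{alg:main} on this layer has size at most $N^{1/2+\epsilon/2}$ and gives labels $\hat\sigma^A$ satisfying \eqref{eq:overlap}. By symmetry, take their overlap with $\sigma$ to be positive.

Given the earlier layers, the marks of a later layer are independent on the unused pairs, with their probabilities changed by a factor $1+o(1)$. Whp only $O(\log N)$ pairs at each node are used.

Let $\hat\sigma^B_u$ be the sign of $\sum_v\theta_{uv}\hat\sigma^A_v$ over layer B. By \eqref{eq:overlap}, this sum has mean $(c_0\psi(2)\sigma_u+o(1))\sqrt{\log N}$ and variance $O(\sqrt{\log N})$. The inequalities of Chebyshev and Markov show that $\hat\sigma^B$ has $o(N)$ errors whp.

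Output the sign of $V_u=\sum_v\artanh(\theta_{uv})\hat\sigma^B_v$ over layer C. For $s=\pm1$,
\[
(1+\theta s)(e^{-s\artanh\theta}-1)=\sqrt{1-\theta^2}-1-\theta s .
\]
Apply this with $s=\sigma_u\sigma_v$, and use $1+x\le e^x$ and $\sum_v\sigma_v=0$. The $o(N)$ erroneous or used pairs change the exponent by $o(\log N)$. Hence, given the first two layers, $\E e^{-\sigma_uV_u}\le N^{-I+o(1)}$. A union bound over $u$ proves exact recovery. Whp each final label needs only $O(\log^2N)$ retrievals in layer A, and we stop any retrieval that exceeds the budget.
\end{proof}

\section{Proofs for Adaptive Sampling Methods}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Replace the mark of each pair by independent Poisson numbers of marks with the same means. This changes the law of one pair by $\softO(N^{-2})$ in total variation. At most $QN$ pairs are revealed, so coupling them as they are revealed costs $o(1)$.

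Both models are invariant under permutations of the nodes. We may therefore rename the nodes by a uniform permutation, generated as needed. A named node that has not yet appeared is then uniform among such nodes, as in the simulation.

A vertex with address $u$ has spin $\sigma_u$. Its children are not examined before $u$ is sampled. Given $\sigma$ and the history, the numbers of children with mark $\theta$ and address $v$ are independent Poisson variables of mean $\nu(\theta)(1+\theta\sigma_u\sigma_v)/N$. The simulator thus gives the correct law to all pairs not revealed before. The same holds under $\Prob_0$ for the null model. The expected number of reads is $O(Q\log N)$, so $T$ reads suffice whp. The targets are whp the addresses $v_1,v_2$, whose labels are $\xi_1,\xi_2$.

Given the forest and all spins and addresses, vertices are open independently. Each is open with probability at most $\max_\theta 2|\theta|/(1+|\theta|)<1$. So whp no key consists of $D$ open vertices. Replacing $\tau_s$ by $\tau(y_s)$ in the law of $v_s$ therefore changes the joint law by $o(1)$.

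Condition on the marked forest and the coins of the algorithm. Then $y_s$ is a function of $v_1,\dots,v_{s-1}$, and $L_0$ is the likelihood ratio of the modified law with respect to $\Prob_0$. Likewise, a guess $G\in\{\pm1\}$ satisfies $\E[G\xi_1\xi_2]=\E_0[GL_1]$ under the modified law. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adaptive}]
We use induction on $m$. For $m=0$ the ratio is $|F|/\sqrt{F^2+\omega}\le1$. For $m\ge1$, let $F_x$ be $F$ with its last argument fixed at $x$, and put
\[
A=\max_{x}\max_{n\le T}|Z_n(F_x)|/\sqrt{B_n(F_x)} .
\]
There are at most $e^k$ values of $x$, so $\|A\|_{L^k}\le e(130\sqrt k)^{m-1}$.

The increments of $Z_n=Z_n(F)$ are $\Delta_s=Z_{s-1}(F_{x_s})$. They have conditional mean zero. The increments of $B_n=B_n(F)$ are $\int B_{s-1}(F_x)\,d\mu_s(x)$. Hence
\begin{equation}\label{eq:V}
V_n:=\sum_{s\le n}\big(\Delta_s^2+\E[\Delta_s^2\mid\calF_{s-1}]\big)\le A^2B_n .
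\end{equation}
Since $e^{z-z^2/2}\le1+z+z^2/2$ for real $z$, the process $\exp(hZ_n-h^2V_n/2)$ is a supermartingale for each real $h$ \cite{bt}.

We now apply Burkholder's good-$\lambda$ method \cite{burkholder}. Fix $b>0$ and let $Z^*=\max\{|Z_n|:B_n\le b\}$. For $z>0$, let $n_0$ be the first time at which $|Z_n|>z$ and $B_n\le b$. It is a stopping time, and it exists exactly when $Z^*>z$.

Suppose that $Z^*>2z$ and $A\sqrt b\le z/(4\sqrt k)$. Since $B_n$ is nondecreasing, \eqref{eq:V} gives $|Z_{n_0}|\le3z/2$. There is then a later time $n$ with $|Z_n-Z_{n_0}|\ge z/2$ and $V_n\le z^2/(16k)$. By the maximal inequality for the supermartingales with $h=\pm8k/z$, this has probability at most $2e^{-2k}$ given $\calF_{n_0}$. Thus
\[
\Prob(Z^*>2z)\le\Prob(4A\sqrt{kb}>z)+2e^{-2k}\,\Prob(Z^*>z).
\]
Integrate against $kz^{k-1}dz$. The variable $Z^*$ is bounded and $2^{k+1}e^{-2k}\le1/2$, so $\|Z^*\|_{L^k}\le12\sqrt{kb}\,\|A\|_{L^k}$.

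If $B_n=0$ then $Z_n=0$. The other values of $B_n$ lie in $[N^{-2N},2(2N)^N]$, which is covered by at most $N^2\le e^k$ intervals $(b/2,b]$. The norm in the lemma is therefore at most $12e\sqrt{2k}\,\|A\|_{L^k}$. Since $12\sqrt2e^2<130$, the induction is complete.
\end{proof}

From now on we work under $\Prob_0$. The $\sigma$-field $\calF_s$ is generated by the marked forest, the coins and $v_1,\dots,v_s$. Let $J(s,s')$ be one if $s\ne s'$ and $v_s=v_{s'}$, and zero otherwise.

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Expanding \eqref{eq:L} gives $L_j=(1-j)+\sum_{m\ge1}Z_T(F_m)$, where
\[
F_m=\E\Big[(\xi_1\xi_2)^j\prod_{i\le m}\tau(y_i)\Big]\;\E\Big[\prod_{i\le m}\sigma_{v_i}\Big].
\]
This function has average zero in each address because $\sum_v\sigma_v=0$. Apply Lemma~\ref{lem:adaptive} with $\omega=N^{-2m}$ and $k=C\log^3N$. By Markov's inequality, outside probability $\sum_{m\ge1}2^{-km}$ we have $|Z_T(F_m)|\le(260\sqrt k)^m\sqrt{B_T(F_m)}$ for all $m\ge1$. The Cauchy--Schwarz inequality with weights $2^{-m}$ then gives, whp,
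\begin{equation}\label{eq:Lbound}
(L_j-1+j)^2\le\sum_{m\ge1}\Lambda^{m/2}B_T(F_m).
\end{equation}
The terms $\omega$ contribute at most $\sum_{m\ge1}(2T\sqrt\Lambda/N^2)^m=o(1)$. We bound the squares of the two factors of $F_m$ by sums over pairings.

\emph{Spins.} Consider the $m$ read vertices in question, together with extra copies of vertices $1$ and $2$ if $j=1$. Join each open vertex to its parent. Given $U$, the average over $\xi$ vanishes unless every resulting component contains an even number of these points. This requires an even number in each tree. It also requires every vertex whose subtree contains an odd number of the points to be open. The edges above those vertices are exactly the edges of a family of edge-disjoint paths pairing the points, as one sees from a pairing of least total length. The squared spin factor is therefore at most
\[
\sum_{\text{pairings}}\ \prod_{\{s,s'\}}K(s,s').
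\]
This is a tree version of Newman's inequality \cite{newman}.

\emph{Addresses.} The address factor vanishes for odd $m$. For even $m$, cancel equal addresses in pairs, leaving $2l$ distinct ones. Let $e_l$ be the mean product of $2l$ distinct labels. Since $\sum_v\sigma_v=0$,
\[
(2l-1)e_{l-1}+(N-2l+1)e_l=0 .
\]
As $2l\le T\le N/2$, we get $e_l^2\le|e_l|\le(2l-1)!!\,(2/N)^l$. So, for arbitrary addresses, the squared address factor is at most
\[
\sum_{\text{pairings}}\ \prod_{\{s,s'\}}\big(1_{\{v_s=v_{s'}\}}+2/N\big).
\]
Integrating against the measures $\mu_s$ turns each factor of this product into $J(s,s')+11/N$.

\emph{Summation.} The right side of \eqref{eq:Lbound} is now bounded, up to $o(1)$, by a sum over sets of times with two pairings. Spin pairs have weight $K$, and address pairs have weight $\Lambda(J+11/N)$. The union of the pairings consists of disjoint alternating cycles and, if $j=1$, one path between the extra points. Weights multiply over these components. Let $\calC'$ be the total weight of all alternating cycles, and $\mathcal P$ that of all such paths. The sum is at most $e^{\calC'}-1$ for $j=0$, and $\mathcal Pe^{\calC'}$ for $j=1$.

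Expand each address weight, and cut at the pairs that receive $11\Lambda/N$. The pieces are counted by $\Gamma$. With $z=11\Lambda\,\one^{\top}\Gamma\one/N$ we obtain
\begin{align*}
\calC'&\le\calC+\sum_{i\ge1}z^i,\\
\mathcal P&\le\Gamma(1,2)+\frac{11\Lambda}{N}(\Gamma\one)_1(\Gamma\one)_2\sum_{i\ge0}z^i .
\end{align*}
Hence $L_0\to1$ and $L_1\to0$ in probability. Since $L_0\ge0$ and $\E_0L_0=1$, the first limit holds in $L^1$. So does the second, because $|L_1|\le L_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
We have $\kappa(2-4/\alpha)=1$. So we can fix $\alpha'>\alpha$ and $\eta\in(0,1/4)$ such that $\beta=4(1-2\eta)/\alpha'$ satisfies $T^{2-\beta}\le N^{1-c}$. Note that $\beta<1$, $\psi(\alpha')<1$ and $T\le N^{1-c}$.

The compensator $\hat X$ of a nondecreasing adapted process $X$ with $X_0=0$ is the sum of its conditional mean increments. Stopping before $\hat X$ exceeds $b$ gives
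\begin{equation}\label{eq:comp}
\Prob_0\big(X_T>b\log N,\ \hat X_T\le b\big)\le1/\log N .
\end{equation}

\emph{Step 1: the forest.}
Let $K_z(s)=K(z,s)$ if $z$ is $s$ or an ancestor of $s$, and $K_z(s)=0$ otherwise. On one Galton--Watson tree, let $Y_i$ be the sum of $|w(P)|^{\alpha'}$ over the paths of length at most $i$ from the root. Then $\varphi_i(x)=\log\E e^{xY_i}$ satisfies $\varphi_0(x)=x$ and
\[
\varphi_{i+1}(x)=x+\sum_\theta\nu(\theta)\big(e^{\varphi_i(x|\theta|^{\alpha'})}-1\big).
\]
By induction, $\varphi_i(x)\le2x/(1-\psi(\alpha'))$ on a small interval $[0,x_0]$ that does not depend on $i$. So $Y_\infty$ has an exponential tail.

When the simulator selects a vertex, it has not examined the subtree below it. That subtree therefore has the Galton--Watson law. A union bound over the $T$ reads shows that whp
\begin{equation}\label{eq:forest}
\sum_sK_z(s)^{\alpha'/2}\le C\log N\quad\text{for all } z\in[T].
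\end{equation}
The numbers $K_z(s)$ decay geometrically along the ancestors $z$ of $s$. Summing over the nearest common ancestor gives
\begin{equation}\label{eq:rows}
\sum_{s'}K(s,s')^{\alpha'/2}\le C\log N\quad\text{for all } s.
\end{equation}

Put $h_z(s)=K_z(s)^{2-4\eta}$. By H\"older's inequality and \eqref{eq:forest},
\begin{equation}\label{eq:H}
\sum_sh_z(s)\le H:=CT^{1-\beta}\log N,\qquad \frac{TH}{N}\le N^{-c}.
\end{equation}
Define the $T\times T$ matrix $R$ by $R(s,z)=K_z(s)^{1-\eta}$. All ancestors of a read vertex have been read, so $K(s,s')^{1-\eta}\le(RR^{\top})(s,s')$. Since $\sum_zK_z(s)^{2\eta}\le C$, the Cauchy--Schwarz inequality gives, for any vector $f$,
\begin{equation}\label{eq:schur}
(Rf)_s^2\le C\sum_zh_z(s)f_z^2 .
\end{equation}
In particular $\|R\|^2\le CH$, so $\|R^{\top}\one\|^2\le CHT$. Each row of $R$ has norm at most $C$.

\emph{Step 2: collisions are spread out.}
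Whp no address occurs more than $\log N$ times, and we stop the next process if one does. For fixed $z$ let
\[
X_n=\sum_{s'<s\le n}J(s,s')\big(h_z(s)+h_z(s')\big).
\]
Its increments are at most $2\log N$. The vertex $s$ is chosen before $v_s$ is drawn, so $\hat X_T\le(T/N)\sum_sh_z(s)$. This is at most one under \eqref{eq:H}. The process $\exp\big((X_n-2\hat X_n)/(2\log N)\big)$ is a supermartingale. A union bound therefore gives $X_T\le\log^3N$ for all $z$ whp.

For any vector $x$ we have $|x^{\top}Jx|\le\sum_s(J\one)_sx_s^2$. Also $X_T=\sum_s(J\one)_sh_z(s)$. Taking $x=Rf$ and using \eqref{eq:schur} yields
\begin{equation}\label{eq:RJR}
\|R^{\top}JR\|\le C\log^3N .
\end{equation}

\emph{Step 3: long chains are light.}
Let $A_m$ be the sum of $\mathrm{wt}^{\alpha'/2}$ over the chains of length $m$. View it as a process by counting each chain at its latest time $s$. The pair containing $s$ collides with conditional probability $1/N$, and everything else in the term is $\calF_{s-1}$-measurable. Removing that pair leaves two chains, possibly empty, of total length $m-1$. By \eqref{eq:rows},
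\[
\hat A_m\le\frac1N\sum_{i+j=m-1}A_i'A_j',
\]
where $A_0'=T$ and $A_i'=CA_i\log N$ for $i\ge1$. Induction with \eqref{eq:comp} gives $A_m=\softO(T(T/N)^m)$ whp for each fixed $m$.

Hence there is a constant $m_0$ such that whp every chain of length $m_0$ has weight at most $1/N$. Since $K\le1$, every chain of any length $m$ then has weight at most $N^{-\lfloor m/m_0\rfloor}$.

\emph{Step 4: summation.}
Write each product $x$ of values of $K$ in the definition of $\Gamma$ as $x^\eta x^{1-\eta}$. Steps 1 and 3 give the entrywise bound
\[
\Gamma\le\sum_{m\ge0}\Lambda^mN^{-\eta\lfloor m/m_0\rfloor}R(R^{\top}JR)^mR^{\top}.
\]
By \eqref{eq:RJR}, all nonnegative vectors $f,f'$ therefore satisfy
\[
f^{\top}\Gamma f'\le\softO(1)\,\|R^{\top}f\|\,\|R^{\top}f'\| .
\]
It follows that $\one^{\top}\Gamma\one$ and $(\Gamma\one)_1(\Gamma\one)_2$ are both $\softO(HT)$. By \eqref{eq:H}, the last two quantities in \eqref{eq:four} are at most $N^{-c}$ whp.

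Finally, count the terms of $\calC$ and $\Gamma(1,2)$ at the latest time of their chains, as in Step 3. Note that $K(1,2)=0$. Removing the latest pair from a cycle leaves a term of $\Gamma$. Removing it from a term of $\Gamma(1,2)$ leaves a term of $(\Gamma\one)_1$ and a term of $(\Gamma\one)_2$. The two compensators are thus bounded by the last two quantities in \eqref{eq:four}, and \eqref{eq:comp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For fixed $\nu$, the two numbered claims follow from Lemmas~\ref{lem:reduction}, \ref{lem:expansion} and~\ref{lem:cycles}.

In the logarithmic regime with $Q\le N^{1/2-\epsilon}$, whp no two addresses coincide under $\Prob_0$. There are then no chains, so $\calC=0$ and $\Gamma=K$. Hence $\Gamma(1,2)=0$, and the last two quantities in \eqref{eq:four} are at most $\Lambda T^2/N\to0$. Lemmas~\ref{lem:reduction} and~\ref{lem:expansion} again apply.

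These bounds hold for every sequence of algorithms, so they are uniform. A scheme of size $N'$ computes $\hat\sigma_u\hat\sigma_v$ from at most $3N'$ samples. Applying the second claim with $\epsilon/2$ gives $\E[\hat\sigma_u\hat\sigma_v\sigma_u\sigma_v]\le o(1)$ for $u\ne v$. Averaging over $u$ and $v$ shows that $\E\langle\hat\sigma,\sigma\rangle^2/N^2\to0$.
\end{proof}

\end{document}
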